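\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}_A(K)}

\begin{document}

\title{A Short Proof of Existence and Finite Support for the Nonparametric Maximum Likelihood Estimator of a Spatial Covariance Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An isotropic covariance function can be modeled as a scale mixture of a base kernel, with the mixing measure estimated by nonparametric maximum likelihood (NPML). Siriwardana, Song, Bao and Berg (2026) proved that this estimator exists, that its total mass is bounded away from zero and infinity, and that it has a representing measure with no more atoms than there are distinct interpoint distances. We give a short, self-contained proof of all three statements. One elementary reduction shows that the mixture correlation matrices are finite mixtures and form a compact set, and the variance is then maximized in closed form. The proof needs no weak convergence of measures, eigenvalue bounds or truncation of the mass. A separate argument shows that $n-p$ atoms also suffice when there are $n$ locations and $p$ regression coefficients.
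\end{abstract}

\noindent\textbf{Keywords:} Spatial Covariance Estimation, Scale Mixtures, Nonparametric Maximum Likelihood, Profile Likelihood

\section{Introduction}
\label{sec:intro}

Spatial prediction by kriging requires a covariance function, and a poorly chosen parametric family can degrade the predictions. In a study of HIV key population sizes in Sub-Saharan Africa, \citet{SSBB2026} avoid this choice by maximizing the Gaussian likelihood over all mixtures of a base kernel with scales in a compact interval. Since the unknown is a measure, one must show that the maximum is attained and that the solution has a finite description. Their Propositions~1 and~2 establish these facts, and together form the main theoretical result of their paper.

In this paper, we give a simpler proof of that result under the same assumptions. We write each covariance matrix as a variance times a correlation matrix. Every correlation matrix in the model is a mixture of at most $N$ kernel matrices, where $N$ is the number of distinct nonzero distances. This single fact gives both finite support and compactness. The only noncompact parameter left is the variance, and its optimal value is explicit.

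\subsection{Related Work}

Mixture representations of covariance functions have been fitted by least squares \citep{ShapiroBotha1991,Choi2013} and by sieve maximum likelihood \citep{Wang2023}. For the NPML estimator, the only earlier proof of existence and finite support that we know is that of \citet{SSBB2026}. It has four steps. First, the cone of mixture covariances is shown to be closed, using two subsequence extractions, Prohorov's theorem and a separate case for vanishing mass. Second, uniform eigenvalue bounds and a Cauchy--Schwarz inequality show that the log-likelihood tends to $-\infty$ as the mass tends to zero or infinity. Third, the cone is truncated in mass and the truncation is shown to be compact. Fourth, the optimal measure is normalized, and Carath\'eodory's theorem is applied in the convex hull of the kernel values. Our observation is that a version of the fourth step, carried out first, allows the other three to be replaced by minimizing $\log t+q/t$ over $t>0$.

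The tools are classical. \citet{Lindsay1983} obtained existence and finite support for mixtures of densities from the convex hull of a compact curve, and \citet{Argyriou2005} used convex hulls of kernels in a similar way for regularized kernel learning. Profiling out the variance is routine in geostatistics \citep{Diggle2007}. Our Lemma~\ref{lem:correlation} is an instance of the theorem of \citet{Caratheodory1911}, with the refinement for connected sets due to \citet{Fenchel1929}. \citet{Jankovic2008} give a version for integrals, which they trace to Kowalewski. We prove the lemma in full, and the argument of sliding one point along the curve is the one in their paper.

We also obtain the support bound $n-p$, which the main proof does not use. Its proof adapts an idea of \citet{Wipf2004} from sparse Bayesian learning, which is to hold the quadratic term of the likelihood fixed and use concavity of the log-determinant.

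Section~\ref{sec:methods} sets up the model and contains the whole proof of the main result. Section~\ref{sec:discussion} discusses its scope, and the Appendix proves the additional support bound.

\section{Methodology}
\label{sec:methods}

\subsection{Scale-Mixture Model}

Let $\s_1,\dots,\s_n\in\R^d$ be $n\ge2$ distinct locations, let $\D_{ij}=\|\s_i-\s_j\|_2$, and let $N$ be the number of distinct nonzero entries of $\D$. Fix $A=[0,U]$ with $0<U<\infty$ and a base kernel $K:A\times[0,\infty)\to\R$. The main example is the Gaussian kernel $K(\alpha,h)=e^{-(h/\alpha)^2}$, with $K(0,h)=1\{h=0\}$ representing the nugget.

Write $K_\alpha$ for the $n\times n$ matrix with entries $K(\alpha,\D_{ij})$. The class of mixture covariances is
\begin{equation*}
\cH=\{\Sigma(\mu):\ \mu\text{ a finite positive measure on }A\},
\qquad
\Sigma(\mu)=\int_A K_\alpha\,\mu(d\alpha),
\end{equation*}
and $\mu$ is called a representing measure of $\Sigma(\mu)$.

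\subsection{Ideal NPML Estimator}

The data are modeled as $\Y\sim \mathcal{N}_n(\X\bbeta,\Sigma)$, where $\X\in\R^{n\times p}$ has full column rank and column space $\mathcal{C}(\X)$. For positive definite $\Sigma$, put
\begin{equation*}
\hat{\bbeta}_\Sigma=(\X^\top\Sigma^{-1}\X)^{-1}\X^\top\Sigma^{-1}\Y,
\qquad
q(\Sigma)=\frac1n(\Y-\X\hat{\bbeta}_\Sigma)^\top\Sigma^{-1}(\Y-\X\hat{\bbeta}_\Sigma).
\end{equation*}
The log-likelihood, maximized over $\bbeta$, is
\begin{equation*}
\ell_P(\Sigma)=-\frac n2\log(2\pi)-\frac12\log|\Sigma|-\frac n2\,q(\Sigma).
\end{equation*}
An NPML estimator is any maximizer $\hat\Sigma$ of $\ell_P$ over $\cH$. The zero matrix defines no Gaussian density and is excluded from the maximization.

\subsection{Theoretical Properties of the NPML Estimator}
\label{sub:properties}

We use the kernel conditions of \citet{SSBB2026}, which are needed only at the observed locations.

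\begin{assumption}[Base kernel]\label{cond:kernel}
Each $K_\alpha$, $\alpha\in A$, is positive definite with unit diagonal, and the map $\alpha\mapsto K_\alpha$ is continuous on $A$.
\end{assumption}

Define the set of mixture correlation matrices
\begin{equation*}
\cR=\{\Sigma(\nu):\ \nu\text{ a probability measure on }A\}.
\end{equation*}
Its elements are positive definite with unit diagonal, because averaging preserves both properties. The nonzero elements of $\cH$ are exactly the matrices $tR$ with $t>0$ and $R\in\cR$.

\begin{lemma}\label{lem:correlation}
Under Assumption~\ref{cond:kernel}, every $R\in\cR$ is a convex combination of at most $N$ of the matrices $K_\alpha$, and $\cR$ is compact.
\end{lemma}

\begin{proof}
First let $R$ be a convex combination of $K_{\alpha_0},\dots,K_{\alpha_k}$ with positive weights and $k\ge N$. We show that $k$ terms suffice. The matrices $V_\alpha=K_\alpha-R$ have zero diagonal and their $(i,j)$ entries depend only on $\D_{ij}$, so they lie in a space of dimension $N$. Dividing by the weight of $K_{\alpha_0}$ gives
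\begin{equation}\label{eq:relation}
V_\alpha+\sum_{i=1}^k c_iV_{\alpha_i}=0,
\end{equation}
with $\alpha=\alpha_0$ and all $c_i>0$. We can move $(\alpha,c)$ continuously, preserving \eqref{eq:relation}, until some $c_i$ is negative:
\begin{enumerate}
\item[(a)] If $V_{\alpha_1},\dots,V_{\alpha_k}$ are linearly dependent, keep $\alpha$ fixed and move $c$ along a linear dependence.
\item[(b)] Otherwise they form a basis, so \eqref{eq:relation} determines $c$ as a continuous function of $\alpha$. Move $\alpha$ to $\alpha_1$, where $c_1=-1$.
\end{enumerate}
At some point along the way $\min_i c_i=0$. There \eqref{eq:relation} reads $R=(K_\alpha+\sum_i c_iK_{\alpha_i})/(1+\sum_i c_i)$, a convex combination with at most $k$ nonzero terms.

By repetition, every finite convex combination of the $K_\alpha$ belongs to
\begin{equation*}
\cR_N=\Big\{\sum_{i=1}^N w_iK_{\alpha_i}:\ \alpha_i\in A,\ w_i\ge0,\ \sum_{i=1}^N w_i=1\Big\}\subseteq\cR.
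\end{equation*}
This set is compact, as a continuous image of the product of $A^N$ and a simplex. By uniform continuity, each $\int_A K_\alpha\,\nu(d\alpha)\in\cR$ is a limit of Riemann--Stieltjes sums, which are finite convex combinations. Hence $\cR=\cR_N$.
\end{proof}

The next two propositions are those of \citet{SSBB2026}, with the same numbering.

\begin{proposition}\label{prop:existence}
Suppose that Assumption~\ref{cond:kernel} holds, that $\X$ has full column rank $p<n$, and that $\Y\notin\mathcal{C}(\X)$. Then $\ell_P$ attains its maximum over $\cH$. There are constants $0<L_0<M_0<\infty$ such that $L_0\le\hat\mu(A)\le M_0$ for every representing measure $\hat\mu$ of every maximizer.
\end{proposition}

\begin{proof}
The function $q$ is continuous on $\cR$, and it is positive because $\Y\notin\mathcal{C}(\X)$. For $t>0$ and $R\in\cR$ we have $\hat{\bbeta}_{tR}=\hat{\bbeta}_R$, so
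\begin{equation*}
\ell_P(tR)=-\frac n2\log(2\pi)-\frac12\log|R|-\frac n2\Big\{\log t+\frac{q(R)}{t}\Big\}.
\end{equation*}
The term in braces has derivative $(t-q(R))/t^2$, so its unique minimizer is $t=q(R)$. The maximizers of $\ell_P$ are therefore exactly the matrices $q(\hat R)\hat R$, where $\hat R$ maximizes the continuous function $R\mapsto\ell_P(q(R)R)$ over $\cR$. Such an $\hat R$ exists because $\cR$ is compact.

If $\hat\mu$ represents $q(\hat R)\hat R$, comparing diagonal entries gives $\hat\mu(A)=q(\hat R)$. We may thus take $L_0=\min_{\cR}q$ and $M_0=2\max_{\cR}q$.
\end{proof}

\begin{proposition}\label{prop:support}
Under the conditions of Proposition~\ref{prop:existence}, every maximizer $\hat\Sigma$ has a representing measure supported on at most $N$ points.
\end{proposition}

An $m\times m$ square lattice determines $O(m^2/\sqrt{\log m})$ distinct distances \citep{Erdos1946}, so we also recover the lattice support bound of that order stated by \citet{SSBB2026}.

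\begin{proof}
Write $\hat\Sigma=tR$ with $t>0$ and $R\in\cR$. By Lemma~\ref{lem:correlation}, $R=\sum_{i=1}^N w_iK_{\alpha_i}$ with $w_i\ge0$. The measure $\sum_{i=1}^N tw_i\delta_{\alpha_i}$ represents $\hat\Sigma$.
\end{proof}

\begin{remark}[Counting the zero distance]
\citet{SSBB2026} define $N$ as the number of distinct nonzero distances, as we do, but their proof counts the zero distance as well. It therefore gives $N+1$ atoms in our notation. Proposition~\ref{prop:support} is the stronger of the two readings. For the bound $N+1$, case (b) of the lemma can be deleted, since case (a) always applies when $k>N$. That shorter proof works for any nonempty compact $A$.
\end{remark}

This completes the proof of the main result. For irregularly spaced locations $N$ can be as large as $n(n-1)/2$, and optimality then gives a much smaller support bound.

\begin{proposition}\label{prop:linear}
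Under the conditions of Proposition~\ref{prop:existence}, every maximizer $\hat\Sigma$ has a representing measure supported on at most $\min\{N,n-p\}$ points.
\end{proposition}

The proof is in Section~\ref{sub:proof_linear}. With $n=347$ and $p=3$, as in the data of \citet{SSBB2026}, at most $344$ atoms are needed, whereas $N$ may be as large as $60{,}031$.

\section{Discussion}
\label{sec:discussion}

Existence and finite support of the NPML estimator both come from the identity $\cR=\cR_N$. Beyond linear algebra and calculus, the proof uses only the intermediate and extreme value theorems. It also explains the mass bounds: the total mass is the generalized residual variance $q(\hat R)$, and $q$ is positive and continuous on a compact set.

Like the original result, ours requires a compact set of scales. For the Gaussian kernel, $K_\alpha$ tends to a singular matrix as $\alpha\to\infty$, so the argument does not cover unbounded scales. We also make no claim that the maximizer or its representing measure is unique.

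\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:linear}}
\label{sub:proof_linear}

\begin{proof}
Write $\hat\Sigma=\sum_{i=1}^k\theta_iK_{\alpha_i}$ with all $\theta_i>0$ and $k$ minimal. Proposition~\ref{prop:support} gives $k\le N$. The $K_{\alpha_i}$ are linearly independent, since otherwise we could move $\theta$ along a linear dependence until a weight first vanishes. Put $\hat{\bbeta}=\hat{\bbeta}_{\hat\Sigma}$ and $u=\hat\Sigma^{-1}(\Y-\X\hat{\bbeta})$, so that $\X^\top u=0$.

Suppose that $k>n-p$. The $k$ vectors $K_{\alpha_i}u$ are then linearly dependent modulo $\mathcal{C}(\X)$. Hence there are a nonzero matrix $B=\sum_i d_iK_{\alpha_i}$ and a vector $b\in\R^p$ with $Bu=\X b$. For small $|\varepsilon|$, the matrix $\Sigma_\varepsilon=\hat\Sigma+\varepsilon B$ has positive weights $\theta_i+\varepsilon d_i$, so it is a positive definite element of $\cH$. It satisfies
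\begin{equation*}
\Sigma_\varepsilon^{-1}\{\Y-\X(\hat{\bbeta}-\varepsilon b)\}=u.
\end{equation*}
Multiplying by $\X^\top$ shows that $\hat{\bbeta}_{\Sigma_\varepsilon}=\hat{\bbeta}-\varepsilon b$. It follows that $nq(\Sigma_\varepsilon)=\Y^\top u$, which does not depend on $\varepsilon$.

The eigenvalues $\lambda_1,\dots,\lambda_n$ of the symmetric matrix $\hat\Sigma^{-1/2}B\hat\Sigma^{-1/2}$ are real and not all zero. For small $\varepsilon\ne0$, therefore,
\begin{equation*}
\ell_P(\Sigma_\varepsilon)+\ell_P(\Sigma_{-\varepsilon})-2\ell_P(\hat\Sigma)
=-\frac12\sum_{j=1}^n\log(1-\varepsilon^2\lambda_j^2)>0.
\end{equation*}
This contradicts the maximality of $\hat\Sigma$. Hence $k\le n-p$.
\end{proof}

\end{document}
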